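# Minimax-Optimal Rehearsal Learning via Nested Conditional Mean Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *avoiding undesired future* (AUF) problem asks for an action, chosen from observational data, that makes a desired outcome likely in a given context. Du et al. (2026) estimate the AUF objective by nested kernel ridge regression and prove an error bound whose best order is $N^{-1/8}$. We determine the accuracy of this estimator. For arbitrary bounded kernels and every fixed design, we prove upper and lower bounds that match at all sample sizes and in all moments up to order $2N$, without overlap, source conditions, sample splitting or logarithmic losses. We also extend the estimator to actions interleaved with confounders. Under overlap, the worst confounded problem is as hard as unconfounded regression with an explicit product kernel, and no harder, for every linear query of the objective. For Gaussian and Matérn kernels we obtain the minimax order of the decision regret. In the Gaussian case it is $N^{-1/2}(\log N)^{d/2}(\log\log N)^{(1-d)/2}$, where $d$ counts only context and action coordinates.

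## 1 Introduction

A warning from a predictive model is useful only if one can act on it. Zhou (2022) posed this as the AUF problem: after seeing a context $X$, alter the actionable variables $A$ so that the outcome $Y$ falls in a desired region $\mathcal S$. For example, a clinic sees a patient's profile and chooses a dose to keep blood glucose in a safe range.

The difficulty is that past doses also responded to other variables $U$, such as laboratory values, which affect $Y$. The success probability of an alteration is therefore a regression on $(X,U,A)$ integrated against the unknown law of $U$ given $X$. Both must be learned from the same records, and $U$ may be high-dimensional.

Du et al. (2026) use two kernel ridge regressions (KRR), with outer and inner regularizers $\lambda_x$ and $\lambda_h$. Their main statistical result, Theorem 2, bounds the error for a smoothed objective at a fixed $(x,a)$ by
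$$O_p\Big(\sqrt{\lambda_x}+\sqrt{\lambda_h}+(N\lambda_x)^{-1/2}+(N\lambda_h^3)^{-1/2}\Big).\tag{1}$$
This is at best $N^{-1/8}$. Singh et al. (2024) analyze the same estimator under source conditions, and their uniform rates are never faster than $N^{-1/4}$. Optimal kernel rates are known for one-stage functionals (Mou et al., 2023) and for effects averaged over the whole population (Kim and Wang, 2026). Neither of these settings requires learning a conditional law of the confounders.

We prove optimal bounds for the nested problem by following the error only in the direction of the query. Our contributions are as follows.

1. **Optimality at every design.** With regularizers of order $1/N$, the nested estimator is minimax optimal up to an explicit factor free of $N$, even against estimators that know the law of $(X,U,A)$ (Theorem 1). Under the hypotheses behind (1), $\lambda_h^3$ can be replaced by $\lambda_h$ (Corollary 1).
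2. **The price of confounding.** Under overlap, every linear query is estimated as accurately as in regression on $(X,A)$ with kernel $k_x^2k_a$, whatever the confounders are. The square is necessary. We prove this for any number of interleaved stages (Theorem 2).
3. **Optimal decisions.** For Gaussian and Matérn kernels, maximizing the estimate attains the minimax regret, logarithmic factors included (Theorem 3).

## 2 Background

### 2.1 Influence order and alterations

The context $X$ comes first, then action blocks $A_1,\dots,A_T$ in a known order, and finally $Y$. Let $U_t$ collect *all* non-actionable intermediate variables preceding $A_t$, so that $U_t$ is part of $U_{t+1}$. Put
$$V_t=(X,A_1,\dots,A_t),\qquad V=V_T,\qquad H_t=(V_t,U_t),\qquad H_0=X.$$
Du et al. (2026) treat $T=1$. Larger $T$ is needed when a confounder of one action is influenced by an earlier action, as in their second nonlinear synthetic benchmark.

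Let $P_t(\cdot\mid h)$ be the mechanism generating $U_{t+1}$ from $H_t=h$. It is a version of the observational conditional law, defined for all $h$. For $v=(x,a_1,\dots,a_T)$, let $\mathbb P^v$ be the law obtained by holding $V$ at $v$ and drawing $U_1,\dots,U_T$ from these mechanisms. Expectations $\mathbb E$ without a superscript are observational. A *design* consists of the mechanisms and the observational law of $H_T$.

### 2.2 Conditional mean embeddings

Take kernels $\kappa_t$ on $V_t$ and $l_t$ on $U_t$, with $\kappa_t(v,v)=1$, $l_t(u,u)\le1$ and $l_0\equiv1$. All kernels are measurable, and their reproducing kernel Hilbert spaces (RKHSs) are separable. The product $k_t=\kappa_tl_t$ has RKHS $\mathcal H_t=\mathcal H_{\kappa_t}\otimes\mathcal H_{l_t}$. Write $\phi_t(h)=k_t(h,\cdot)$ and $\Sigma_t=\mathbb E[\phi_t(H_t)\otimes\phi_t(H_t)]$.

Let $P_tf(h)=\int f\,dP_t(\cdot\mid h)$. If $P_t$ maps $\mathcal H_{l_{t+1}}$ into $\mathcal H_t$, it is bounded by the closed graph theorem. Its adjoint $M_t$ gives the conditional mean embedding (Song et al., 2009):
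$$M_t\phi_t(h)=\mathbb E[l_{t+1}(U_{t+1},\cdot)\mid H_t=h].$$

## 3 Our approach

### 3.1 The AUF objective

We observe $N$ independent copies of $(H_T,Y)$. Fix a measurable desirability function $w$ with values in $[0,1]$, and put
$$\psi(h)=\mathbb E[w(Y)\mid H_T=h],\qquad J(v)=\mathbb E^v\psi(H_T).$$
Without hidden confounding, $J$ is the expected desirability after alteration (Robins, 1986). The indicator $w=\mathbb I(\cdot\in\mathcal S)$ gives the AUF probability itself. The Probit surrogate $w_\eta$ of Du et al. (2026) is also allowed. Our lower bounds concern the indicator of any nonempty proper region $\mathcal S$.

Fix a centering constant $c\in[0,1]$. The following assumption is in force throughout.

**Assumption 1 (Embeddings exist).** For some $B\ge1$, we have $\|\psi-c\|_{\mathcal H_T}\le B$, and each $P_t:\mathcal H_{l_{t+1}}\to\mathcal H_t$, $t<T$, has operator norm at most $B$.

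The operators need not be Hilbert–Schmidt or compact. We set $M_T=\langle\psi-c,\cdot\rangle_{\mathcal H_T}$.

### 3.2 Estimation via nested KRR

Let $\mathbf K_t$ and $\mathbf L_t$ be the Gram matrices of $k_t$ and $l_t$. Let $\boldsymbol\kappa_t(v)=(\kappa_t(V_{t,i},v_t))_{i\le N}$, where $v_t=(x,a_1,\dots,a_t)$. With $\odot$ the entrywise product, define
$$\begin{aligned}
\boldsymbol\beta_0&=(\mathbf K_0+N\lambda_0I)^{-1}\boldsymbol\kappa_0(v),\\
\boldsymbol\beta_t&=(\mathbf K_t+N\lambda_tI)^{-1}\big(\boldsymbol\kappa_t(v)\odot\mathbf L_t\boldsymbol\beta_{t-1}\big),\\
\hat J(v)&=c+\textstyle\sum_i\beta_{T,i}\,(w(Y_i)-c).
\end{aligned}\tag{2}$$
For $T=1$, $c=0$, $\kappa_0=k_x$, $\kappa_1=k_xk_a$ and $l_1=k_u$, this is exactly the estimator of Du et al. (2026), with $\lambda_0=\lambda_x$ and $\lambda_1=\lambda_h$.

Given a context $x$ and a feasible box $\mathcal A$, the decision $\hat a$ maximizes $\hat J(x,\cdot)$ over $\mathcal A$. Its *regret* is $\max_{a\in\mathcal A}J(x,a)-J(x,\hat a)$.

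### 3.3 Theoretical analysis

A *query* is a finite signed measure $\nu$ on the values of $V$, and $\nu(J)=\int J\,d\nu$. Queries include point values, contrasts between actions and averages over contexts. Put
$$\Phi_t(v)=\kappa_T(v_T,\cdot)\otimes\dots\otimes\kappa_{t+1}(v_{t+1},\cdot)\in\mathcal E_t:=\mathcal H_{\kappa_T}\otimes\dots\otimes\mathcal H_{\kappa_{t+1}},$$
with $\Phi_T=1$ and $\mathcal E_T=\mathbb R$. Viewing $F\in\mathcal E_t\otimes\mathcal H_t$ as an $\mathcal E_t$-valued function, define
$$\rho_t(\lambda)=\sup\Big\{\int\langle\Phi_t(v),\mathbb E^vF(H_t)\rangle\,d\nu(v):\ \|F\|^2+\lambda^{-1}\mathbb E\|F(H_t)\|^2\le1\Big\}.$$
For a point query $\nu=\delta_v$, projecting $F$ onto the unit vector $\Phi_t(v)$ gives
$$\rho_t(\lambda)=\sup\big\{\mathbb E^vf(H_t):\ \|f\|_{\mathcal H_t}^2+\lambda^{-1}\mathbb Ef(H_t)^2\le1\big\}\le1.$$
Thus $\rho_t$ measures how large a smooth function can be after alteration when it is small on the records. For a random variable $Z$, write $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$.

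**Theorem 1 (Every design).** *Fix a design, a query $\nu$ and an integer $1\le p\le N$.*

*(a) With $\lambda_t=p/N$ for all $t$,*
$$\|\nu(\hat J-J)\|_{2p}\le2\sum_{t=0}^T(B+3)^{T+1-t}\rho_t(p/N).$$

*(b) Suppose some $\psi_0$ satisfies $\|\psi_0-c\|_{\mathcal H_T}\le1/2$ and $0<\tau\le\psi_0\le1-\tau$. Then every estimator $\tilde\theta$, even one that knows the design, satisfies*
$$\sup_{\|\psi-c\|_{\mathcal H_T}\le1}\|\tilde\theta-\nu(J)\|_{2p}\ge\frac\tau7\,\rho_T(p/N).$$

*(c) For a point query, the bound in (a) is at most $3D(B+3)^{T+1}\rho_T(p/N)$, and hence matches (b), in each of these cases:*

- *$T=1$, $\kappa_0=k_x$, $\kappa_1=k_xk_a$, and $D=1/\|\mu_{U|x}\|<\infty$, where $\mu_{U|x}=M_0\phi_0(x)$.*
- *$T$ is arbitrary, and each $\mathcal H_t$ is included in $\mathcal H_T$ with norm at most $D$.*

In (b) one can take $\tau=1/2$ when $c=1/2$. When $c=0$ and $k_T\ge2\tau$, take $\psi_0=k_T(h,\cdot)/2$ for any $h$. For a Gaussian $k_u$ of bandwidth $\sigma_u$, Jensen's inequality gives $D\le\exp(\operatorname{tr}\operatorname{Cov}(U\mid x)/2\sigma_u^2)$ in the first case of (c). By Markov's inequality, the error exceeds $e$ times the bound in (a) with probability at most $e^{-2p}$.

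The same argument improves (1) under its own hypotheses.

**Corollary 1.** *Let $\lambda_t\ge1/N$. For each $t$, either put $\alpha_t=0$, or suppose that $M_t=\Theta_t\Sigma_t^{\alpha_t}$ with $0<\alpha_t\le1/2$ and $\Theta_t$ Hilbert–Schmidt. Then*
$$\mathbb E|\hat J(v)-J(v)|\le C\sum_{t=0}^T\big(\lambda_t^{\alpha_t}+(N\lambda_t)^{-1/2}\big)\rho_t(\lambda_t),$$
*where $C$ depends only on $T$, $B$ and the $\|\Theta_t\|_{\rm HS}$. If all $\alpha_t=1/2$, then $\lambda_t=N^{-1/2}$ gives the rate $N^{-1/4}$. No estimator improves this rate uniformly over kernels and designs.*

The proof of (1) uses Lemma 2.1 of Grünewälder et al. (2012). Its Hilbert–Schmidt hypothesis, together with the assumption that $w_\eta$ lies in the outcome RKHS, gives $\alpha_1=1/2$. For the outer stage it uses Theorem 6 of Song et al. (2009), whose condition $\phi_0(x)\in\operatorname{Ran}\Sigma_0$ gives $\rho_0(\lambda)=O(\sqrt\lambda)$. With this condition, or with $\alpha_0=1/2$ instead, Corollary 1 yields (1) with $\lambda_h$ in place of $\lambda_h^3$.

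Much faster rates hold when the records cover the actions of interest.

**Assumption 2 (Overlap).** For a probability measure $Q$ and some $\gamma\in(0,1]$,
$$\mathbb P(H_T\in\cdot)\ge\gamma\int\mathbb P^v(H_T\in\cdot)\,dQ(v).$$

This holds if the density of $X$, times the conditional densities of the actions given their predecessors, is at least $\gamma$ times the density of $Q$. The confounders need no density, and (2) uses neither $\gamma$ nor $Q$. Put $n=\gamma N$ and
$$K=\kappa_0\kappa_1\cdots\kappa_T,\qquad\omega(\lambda)=\sup\big\{\nu(g):\|g\|_{\mathcal H_K}^2+\lambda^{-1}\|g\|_{L^2(Q)}^2\le1\big\}.$$
When $\kappa_t=k_xk_{a_1}\cdots k_{a_t}$, we have $K=k_x^{T+1}k_{a_1}^T\cdots k_{a_T}$. Let $(\mu_j,e_j)$ be the eigenpairs of $K$ in $L^2(Q)$, with $\mu_1\ge\mu_2\ge\cdots$, and let $\Psi(n)=\max_{j\ge1}\min(j/n,\mu_j)$.

**Theorem 2 (The price of confounding).** *Let Assumption 2 hold, and put $C_*=2(T+1)(B+3)^{T+1}$.*

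*(a) For every integer $1\le p\le N$, the estimator with $\lambda_t=p/N$ satisfies, for every query,*
$$\|\nu(\hat J-J)\|_{2p}\le C_*\,\omega(p/n).$$

*(b) Take $p=1$, and let $\Pi$ be the $L^2(Q)$ projection onto $\operatorname{span}\{e_j:\mu_j\ge j/n\}$. Then*
$$\mathbb E\|c+\Pi(\hat J-c)-J\|_{L^2(Q)}^2\le2C_*^2\Psi(n).$$

*(c) Let $c=1/2$. For all $\kappa_0,\dots,\kappa_T$ and $Q$, there are confounder kernels and a design with $B=\gamma=1$ for which the minimax errors in (a) and (b) are at least $\omega(p/N)/14$ and $\Psi(N)/250$.*

In these upper bounds the confounders enter only through $B$ and $\gamma$.

Finally we consider decisions. Let $V\in[-1,1]^d$, let $Q$ be uniform, and let $n\ge N^\epsilon$ for a fixed $\epsilon>0$. Let $\mathcal A$ be a compact box with nonempty interior, with $\{x\}\times\mathcal A\subset(-1,1)^d$. The kernels $\kappa_t$ are either all Gaussian, with any fixed coordinate bandwidths, or all isotropic Matérn with smoothness parameter $s$.

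**Theorem 3 (Minimax regret).** *Under Assumption 2, for large $N$, the estimator with $\lambda_t=p/N$ attains the following orders.*

| Kernels | Root mean squared error at $(x,a)$, with $p=1$ | Expected regret | $p$ for regret |
|---|---|---|---|
| Gaussian | $n^{-1/2}\big(\frac{\log N}{\log\log N}\big)^{d/2}$ | $n^{-1/2}\frac{(\log N)^{d/2}}{(\log\log N)^{(d-1)/2}}$ | $\lceil\log\log N\rceil$ |
| Matérn | $n^{-s/(2s+d)}$ | $\big(\frac{\log N}{n}\big)^{s/(2s+d)}$ | $\lceil\log N\rceil$ |

*The constants depend only on $T,B,\epsilon,x,\mathcal A$ and the $\kappa_t$.*

*Conversely, let $c=1/2$ and $l_T>0$, and fix any mechanisms satisfying Assumption 1. Suppose $V$ has density $O(\gamma)$ off the face of the cube where its last coordinate equals $1$. Then no procedure improves any of these four orders uniformly over $\|\psi-1/2\|_{\mathcal H_T}\le1$.*

The exceptional face allows most records to use a default action, so the dependence on $\gamma$ is sharp too.

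## 4 Examples

**Confounding can square the sample size.** Let $T=1$, and let $Q$ be uniform on $\{\pm1\}^{d_x}\times\{\pm1\}$ with $d_x\ge2$. Take $k_x=x^\top x'/d_x$ and $k_a=\mathbb I(a=a')$. The eigenfunctions are Walsh characters, so a point query has $\omega(\lambda)^2=\sum_j\lambda\mu_j/(\lambda+\mu_j)$.

The kernel $k_xk_a$ has $2d_x$ eigenvalues equal to $1/(2d_x)$. Unconfounded regression therefore has mean squared error of order $\min(1,d_x/N)$. The kernel $k_x^2k_a$ has $d_x(d_x-1)$ eigenvalues equal to $d_x^{-2}$ and two equal to $1/(2d_x)$. By Theorem 2, the worst confounded problem has order $\min(1,d_x^2/N)$, and (2) attains it.

**Randomized rules are evaluated at the parametric rate.** Suppose contexts and randomized actions have joint density $q$ with respect to $Q$. Cauchy–Schwarz gives $\omega(\lambda)\le\sqrt\lambda\,\|q\|_{L^2(Q)}$. Their average success probability is therefore estimated with root mean squared error at most $C_*\|q\|_{L^2(Q)}/\sqrt n$, by the same fit that is optimal for point values.

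## 5 Conclusion

Nested KRR with regularizers of order $1/N$ is an optimal estimator of the AUF objective. Under overlap, the worst-case effect of confounding is to replace the context–action kernel by the product of the stage kernels. For Gaussian and Matérn kernels, a slightly larger regularizer gives optimal decisions.

## A Related work

**Rehearsal learning.** Qin et al. (2023) approach AUF through parametric structural models, and Tao et al. (2026) replace the graph by an order. We follow the non-parametric formulation of Du et al. (2026).

**Reinforcement learning.** Recursion (2) is a kernel form of iterated regression (Bang and Robins, 2005) and of fitted Q-evaluation. Duan et al. (2020) analyze the latter in finite dimensions through a similar product of estimated operators. Moduli such as $\rho_T$ are classical (Donoho, 1994), and Long and Han (2021) use them in kernel reinforcement learning. Mou et al. (2023) prove instance optimality of undersmoothed KRR in mean squared error for one-stage functionals, and Theorem 1(b) uses the same two-point argument. The new part of Theorem 1 is the matching upper bound with learned conditional embeddings, at every sample size and in higher moments. The hidden-peak construction in Theorem 3 is standard in kernel bandits (Scarlett et al., 2017). Iwazaki (2026) and Janz et al. (2026) sharpen the logarithmic factors for Gaussian kernels in unconfounded settings.

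**Causality.** The two-stage estimator is the heterogeneous response estimator of Singh et al. (2024), and Singh et al. (2025) give a sequential version. Kim and Wang (2026) is closest to Theorems 2 and 3. They show that undersmoothing and overlap remove the complexity of the covariates from population-averaged effects, for integrated error, point values and regret. We use that idea. They allow non-product kernels and study adaptive tuning, which we do not. Their target has no context and one action stage, so the product kernel $K$ does not arise. Hölder models with rough nuisances behave differently (Bonvini and Kennedy, 2022; Kennedy et al., 2024).

## B Discussion

Our analysis needs no kernel on $Y$. This matters because the hypothesis $w_\eta\in\mathcal H_{k_y}$ in (1) fails for a Gaussian kernel on the whole outcome space when $\mathcal S$ is unbounded. Indeed, $w_\eta$ is bounded away from zero on $\mathcal S$, whereas functions in that RKHS vanish at infinity. If the outcome density satisfies $\int\|p(y\mid\cdot)\|_{\mathcal H_T}\,dy\le B$, then the condition on $\psi$ holds with $c=0$ for every $w$, including the indicator.

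Assumption 1 still requires correct specification, as does (1). This is restrictive for Gaussian kernels, whose RKHSs contain no nonzero constants. Our constants grow exponentially in $T$, and we do not claim that their dependence on $T$, $B$ or $D$ is optimal. Theorem 3 concerns a global maximizer of $\hat J$, which gradient ascent need not find.

## C Proofs

An operator $L$ on $\mathcal H_t$ also denotes $I\otimes L$ on $\mathcal E_t\otimes\mathcal H_t$. This convention preserves operator norms and the positive semidefinite order.

In the lower bounds, $Y$ takes one fixed value in $\mathcal S$ with probability $\psi(H_T)$, and one fixed value outside $\mathcal S$ otherwise. For a common design, bounding Kullback–Leibler divergence by $\chi^2$ gives
$$\mathrm{KL}(\mathbb P_{\psi_1}^{\otimes N}\,\|\,\mathbb P_{\psi_0}^{\otimes N})\le N\,\mathbb E\frac{(\psi_1-\psi_0)^2}{\psi_0(1-\psi_0)}.\tag{3}$$
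We use the two-point bound (Tsybakov, 2009, Theorem 2.2). If this divergence is at most $\alpha$, every estimator errs by at least half the distance between the two targets, with probability at least $e^{-\alpha}/4$ under one of the two laws.

### C.1 Proof of Theorem 1

The first part of the next lemma uses rank-one updates, in the spirit of Sollich (1999) and Mourtada and Rosasco (2022). The second part gives high moments without a dimension factor.

**Lemma 1.** *Let $\phi_1,\dots,\phi_N$ be i.i.d. in the unit ball of a separable Hilbert space $\mathcal H$. Let $\Sigma$ and $\hat\Sigma$ be their population and empirical second moments, and let $R=(I+\hat\Sigma/\lambda)^{-1}$.*

*(i) $\mathbb ER\preceq(I+\Sigma/(\lambda+1/N))^{-1}$.*

*(ii) Let $\lambda=p/N$ for an integer $1\le p\le N$. For every separable Hilbert space $\mathcal E$ and fixed $z\in\mathcal E\otimes\mathcal H$,*
$$\mathbb E\langle z,Rz\rangle^p\le\big(4\langle z,(I+\Sigma/\lambda)^{-1}z\rangle\big)^p.$$

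*Proof.* (i) Let $R^{(j)}=(I+(N\lambda)^{-1}\sum_{i\le j}\phi_i\otimes\phi_i)^{-1}$ and $\bar R_j=\mathbb ER^{(j)}$. Both lie between $(1+1/\lambda)^{-1}I$ and $I$. The Sherman–Morrison formula gives
$$R^{(j+1)}=R^{(j)}-\frac{R^{(j)}(\phi_{j+1}\otimes\phi_{j+1})R^{(j)}}{N\lambda+\langle\phi_{j+1},R^{(j)}\phi_{j+1}\rangle}.$$
The denominator is at most $N\lambda+1$. Put $\Sigma'=\Sigma/(N\lambda+1)$. Independence and Jensen's inequality give
$$\bar R_{j+1}\preceq\bar R_j-\mathbb E[R^{(j)}\Sigma'R^{(j)}]\preceq\bar R_j-\bar R_j\Sigma'\bar R_j\preceq(\bar R_j^{-1}+\Sigma')^{-1}.$$
The last step is $I-G\preceq(I+G)^{-1}$ for $G=\bar R_j^{1/2}\Sigma'\bar R_j^{1/2}$. Inverting and iterating gives $\bar R_N^{-1}\succeq I+N\Sigma'$, which is (i).

(ii) Assume $z\ne0$. Take $p$ disjoint blocks of $\lfloor N/p\rfloor\ge1/(2\lambda)$ indices, and put $\Gamma_b=I+\sum_{i\in b}\phi_i\otimes\phi_i$. Then $R^{-1}\succeq p^{-1}\sum_b\Gamma_b$. For a positive invertible operator $\Gamma$,
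$$\langle z,\Gamma^{-1}z\rangle^{-1}=\inf\{\langle f,\Gamma f\rangle:\langle f,z\rangle=1\},$$
which is increasing and concave in $\Gamma$. With $q_b=\langle z,\Gamma_b^{-1}z\rangle$, we obtain
$$\langle z,Rz\rangle^{-1}\ge\frac1p\sum_bq_b^{-1}\ge\prod_bq_b^{-1/p}.$$
The $q_b$ are independent, so $\mathbb E\langle z,Rz\rangle^p\le\prod_b\mathbb Eq_b$. Part (i), applied to one block, gives
$$\mathbb E\Gamma_b^{-1}\preceq(I+\lfloor N/p\rfloor\Sigma/2)^{-1}\preceq4(I+\Sigma/\lambda)^{-1}.\qquad\square$$

*Proof of Theorem 1.* **Operator form.** Put $\xi_t=l_{t+1}(U_{t+1},\cdot)$ for $t<T$, and $\xi_T=w(Y)-c$. Then $\|\xi_t\|\le1$ and $\mathbb E[\xi_t\mid H_t]=M_t\phi_t(H_t)$. Define
$$z_t=\int\Phi_t(v)\otimes\mathbb E^v\phi_t(H_t)\,d\nu(v)\quad(t\le T),\qquad z_{T+1}=\nu(J-c).$$
Since $\mathcal E_t\otimes\mathcal H_{l_{t+1}}=\mathcal E_{t+1}\otimes\mathcal H_{t+1}$, we have $z_{t+1}=M_tz_t$. Hilbert space duality gives
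$$\rho_t(\lambda)^2=\langle z_t,(I+\Sigma_t/\lambda)^{-1}z_t\rangle.$$

Let $\hat\Sigma_t$ be the empirical version of $\Sigma_t$, and put
$$\hat M_tf=\frac1N\sum_i\big[(\hat\Sigma_t+\lambda_t)^{-1}f\big](H_{t,i})\,\xi_{t,i},\qquad\hat z_0=z_0,\qquad\hat z_{t+1}=\hat M_t\hat z_t.$$
The coefficients of the $\xi_{t,i}$ form the vector $(\mathbf K_t+N\lambda_tI)^{-1}(f(H_{t,i}))_i$. Comparing with (2) gives $\hat z_{T+1}=\nu(\hat J-c)$.

**One stage.** Put $R_t=(I+\hat\Sigma_t/\lambda_t)^{-1}$, $\varepsilon_t=\|\hat z_t-z_t\|$ and $r_t=\|R_t^{1/2}z_t\|$. Let $\mathcal G_t=\sigma(H_{t,1},\dots,H_{t,N})$. The earlier regressions use only variables contained in $H_t$, so $\hat z_t$ is $\mathcal G_t$-measurable. This is why no sample splitting is needed.

We have $\hat z_{t+1}=\sum_ib_i\otimes\xi_{t,i}$, with $\mathcal G_t$-measurable coefficients $b_i=N^{-1}[(\hat\Sigma_t+\lambda_t)^{-1}\hat z_t](H_{t,i})\in\mathcal E_t$. They satisfy
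$$\sum_i\|b_i\|^2=\frac{\langle\hat z_t,\hat\Sigma_t(\hat\Sigma_t+\lambda_t)^{-2}\hat z_t\rangle}N\le\frac{\|R_t^{1/2}\hat z_t\|^2}{N\lambda_t}\le\frac{(r_t+\varepsilon_t)^2}{N\lambda_t}.\tag{4}$$
Also $\mathbb E[\hat z_{t+1}\mid\mathcal G_t]=M_t(I-R_t)\hat z_t$. Hence
$$\hat z_{t+1}-z_{t+1}=M_t(I-R_t)(\hat z_t-z_t)-M_tR_tz_t+\zeta_t,\tag{5}$$
where $\zeta_t=\sum_ib_i\otimes(\xi_{t,i}-\mathbb E[\xi_{t,i}\mid\mathcal G_t])$.

Given $\mathcal G_t$, these summands are independent. Khintchine's inequality holds in $L^{2p}$ with constant $\sqrt{2p-1}$, and extends to Hilbert spaces by Minkowski's inequality applied to the squared coordinates. Symmetrization and (4) therefore give
$$\mathbb E[\|\zeta_t\|^{2p}\mid\mathcal G_t]^{1/(2p)}\le2\sqrt{2p-1}\Big(\sum_i\|b_i\|^2\Big)^{1/2}\le3\sqrt{\frac p{N\lambda_t}}\,(r_t+\varepsilon_t).\tag{6}$$

**Part (a).** Take $\lambda_t=p/N$. Since $0\preceq R_t\preceq I$, equations (5) and (6) and Lemma 1(ii) give
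$$\|\varepsilon_{t+1}\|_{2p}\le(B+3)\big(\|\varepsilon_t\|_{2p}+2\rho_t(p/N)\big).$$
Iterate from $\varepsilon_0=0$.

**Part (b).** Let $f$ attain the supremum defining $\rho_T(p/N)$. Then $|f|\le\|f\|_{\mathcal H_T}\le1$ and $\mathbb Ef^2\le p/N$. The function $\psi_1=\psi_0+\tau f$ takes values in $[0,1]$, and $\|\psi_1-c\|\le1$ because $\tau\le1/2$. By (3), the divergence is at most $p\tau/(1-\tau)\le p$. The two targets differ by $\tau\rho_T(p/N)$. One of the two $L^{2p}$ errors is therefore at least
$$\frac\tau2\,\rho_T(p/N)\,(e^{-p}/4)^{1/(2p)}\ge\frac\tau7\,\rho_T(p/N).$$

**Part (c).** It suffices to show $\rho_t\le D\rho_T$ and sum the geometric series, using $B+3\ge4$. In the second case this inequality follows from the definition, since $D\ge1$. In the first case, given $f\in\mathcal H_0$, put
$$\tilde f(x',u,a')=f(x')\,k_a(a,a')\,\mu_{U|x}(u)/\|\mu_{U|x}\|.$$
Then $\|\tilde f\|=\|f\|$, $|\tilde f|\le|f|$ pointwise, and $\mathbb E^v\tilde f=\|\mu_{U|x}\|f(x)$. Hence $\rho_1\ge\|\mu_{U|x}\|\rho_0$. $\square$

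### C.2 Proof of Corollary 1

**Upper bound.** Lemma 1(i) gives $\mathbb ER_t\preceq(I+\Sigma_t/(2\lambda_t))^{-1}$, so $\mathbb Er_t^2\le2\rho_t(\lambda_t)^2$. If $\alpha_t>0$, it also gives
$$\mathbb E\|M_tR_t^{1/2}\|_{\rm HS}^2\le\|\Theta_t\|_{\rm HS}^2\sup_{y\ge0}\frac{2\lambda_ty^{2\alpha_t}}{y+2\lambda_t}\le\|\Theta_t\|_{\rm HS}^2(2\lambda_t)^{2\alpha_t}.$$
If $\alpha_t=0$, use $\|M_tR_t^{1/2}\|\le B$. In both cases Cauchy–Schwarz gives $\mathbb E\|M_tR_tz_t\|\le C\lambda_t^{\alpha_t}\rho_t(\lambda_t)$. Then (5), and (6) with $p=1$, yield
$$\mathbb E\varepsilon_{t+1}\le(B+3)\mathbb E\varepsilon_t+C\big(\lambda_t^{\alpha_t}+(N\lambda_t)^{-1/2}\big)\rho_t(\lambda_t).$$
Iterating proves the bound.

**Lower bound.** Let $T=1$, $c=0$ and $N\ge4$. Let $X$ and $U$ be constant, with kernels equal to $1$. Let $A\in\{0,1\}$, with $k_a(0,1)=1/2$ and $\mathbb P(A=1)=\pi=N^{-1/2}$. Put
$$\psi_0=\tfrac12k_a(0,\cdot),\qquad\psi_1=\psi_0+\tfrac{\sqrt\pi}2\big(k_a(1,\cdot)-\tfrac12k_a(0,\cdot)\big).$$
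Since $\mathbb P(A=j)\,k_a(j,\cdot)\otimes k_a(j,\cdot)\preceq\Sigma_1$, each $\sqrt{\mathbb P(A=j)}\,k_a(j,\cdot)$ equals $\Sigma_1^{1/2}g$ for some $\|g\|\le1$. Both functions thus satisfy the hypotheses with $B=1$ and $\|\Theta_1\|_{\rm HS}\le2$. They agree at $0$ and differ by $\frac38N^{-1/4}$ at $1$, where $\psi_0=1/4$. By (3) the divergence is at most $3/4$, and the two-point bound applies. $\square$

### C.3 Proof of Theorem 2

**Part (a).** The map $\Phi(v)=\Phi_0(v)\otimes\phi_0(x)$ is a feature map of $K$. For $F\in\mathcal E_t\otimes\mathcal H_t$, put
$$g(v)=\langle\Phi_t(v),\mathbb E^vF(H_t)\rangle=\langle F,M_{t-1}\cdots M_0\Phi(v)\rangle.$$
The second expression shows that $\|g\|_{\mathcal H_K}\le B^t\|F\|$. The first, with Jensen's inequality and Assumption 2, shows that
$$\|g\|_{L^2(Q)}^2\le\int\mathbb E^v\|F(H_t)\|^2\,dQ(v)\le\gamma^{-1}\mathbb E\|F(H_t)\|^2.$$
Hence $\rho_t(\lambda)\le B^t\omega(\lambda/\gamma)$, and Theorem 1(a) gives the claim.

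The same representation gives two bounds used below:
$$\|J-c\|_{\mathcal H_K}\le B^{T+1},\qquad\|\hat J-c\|_{\mathcal H_K}\le\prod_t\|\hat M_t\|\le N^{(T+1)/2}.\tag{7}$$
Here $\|\hat M_t\|\le\lambda_t^{-1/2}$, by Cauchy–Schwarz and the first inequality in (4), which holds for any input vector.

**Part (b).** Let $k$ be the rank of $\Pi$. Then $k/n\le\Psi(n)$ and $\mu_{k+1}\le\Psi(n)$. The query $d\nu=e_j\,dQ$ has $\omega(\lambda)\le\sqrt\lambda$. By (a), each of the $k$ retained coefficients has mean squared error at most $C_*^2/n$. By (7), the omitted coefficients contribute at most $B^{2T+2}\mu_{k+1}$. Adding these proves (b).

**Part (c).** Draw $V\sim Q$, and recursively let $U_{t+1}$ be a copy of $H_t$, with $l_{t+1}=k_t$. Every $P_t$ is then the identity operator. There is a map $\iota$ such that $H_T=\iota(V)$, both observationally and under every $\mathbb P^v$. Hence $\gamma=1$. By induction, $k_T(\iota(v),\iota(v'))=K(v,v')$. So $f\mapsto f\circ\iota$ is a contraction from $\mathcal H_T$ onto $\mathcal H_K$, and each $g\in\mathcal H_K$ has a preimage of equal norm. It follows that $\rho_T=\omega$. Theorem 1(b) with $\tau=1/2$ gives the first lower bound.

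For the second, fix $k$ with $\mu_k>0$, and put $\delta^2=\min(1/N,\mu_k/k)/16$. Use the representatives $e_j\in\mathcal H_K$ of norm $\mu_j^{-1/2}$. For $\sigma\in\{\pm1\}^k$, let $g_\sigma=\delta\sum_{j\le k}\sigma_je_j$, which has norm at most $1/4$. Let $\psi_\sigma-1/2$ be its preimage of equal norm. Then $\psi_\sigma\in[1/4,3/4]$ and $J_\sigma=1/2+g_\sigma$.

By (3), sign vectors differing in one place have divergence at most $4/3$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), any estimator of $\sigma$ has at least $ke^{-4/3}/4$ wrong signs in expectation for some $\sigma$. Apply this to the signs of $\langle\tilde J-1/2,e_j\rangle_{L^2(Q)}$, for an arbitrary estimator $\tilde J$. Each wrong sign costs at least $\delta^2$ in squared error. The risk is therefore at least $\min(k/N,\mu_k)/250$. Maximize over $k$. $\square$

### C.4 Proof of Theorem 3

Put $m=\log N/\log\log N$ in the Gaussian case and $m=(n/p)^{1/(2s+d)}$ in the Matérn case. All four rates are of order
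$$\Delta=\sqrt{p\,m^d/n}.$$
For both regret entries, $p\asymp\log m$. Write $\mathcal V=\{x\}\times\mathcal A$, and let $v^{(j)}$ be the $j$th coordinate of $v$.

A Gaussian kernel with bandwidths $\sigma=(\sigma_j)$ has the expansion $G(v)G(v')\sum_\alpha v^\alpha v'^\alpha/(\alpha!\,\sigma^{2\alpha})$, where $G(v)=\exp(-\sum_j(v^{(j)})^2/2\sigma_j^2)$. Its RKHS thus consists of the functions
$$g(v)=G(v)\sum_\alpha q_\alpha v^\alpha,\qquad\|g\|^2=\sum_\alpha q_\alpha^2\,\alpha!\,\sigma^{2\alpha}<\infty.\tag{8}$$

**Lemma 2.** *Every point query in $\mathcal V$ has $\omega(p/n)\le C\Delta$. Moreover, there is a deterministic set $\mathcal N\subset\mathcal V$ with $\log|\mathcal N|\le C\log m$ such that*
$$\sup_{\mathcal V}|\hat J-J|\le2\max_{\mathcal N}|\hat J-J|+C/N.$$

*Proof.* **Gaussian case.** The kernel $K$ is Gaussian. By (8) and Cauchy–Schwarz, each $g\in\mathcal H_K$ extends to an entire function with $|g(z)|\le\|g\|e^{C|z|^2}$. For $v$ in the cube, apply Cauchy's estimate to $\zeta\mapsto g(\zeta v)$ on $|\zeta|=\sqrt j$. It bounds the homogeneous Taylor term of degree $j$ by $\|g\|(C/j)^{j/2}$. For a large constant $C'$, the function $g$ is therefore uniformly within $\|g\|N^{-T-2}$ of a polynomial $q$ of degree at most $C'm$.

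Orthonormal Legendre polynomials are uniformly bounded on compact subsets of $(-1,1)$ (Szegő, 1975, Theorem 7.3.3). Expanding $q$ in their products gives $\sup_{\mathcal V}|q|\le Cm^{d/2}\|q\|_{L^2(Q)}$. Thus $\omega(p/n)\le Cm^{d/2}(\sqrt{p/n}+N^{-T-2})\le C\Delta$.

By (7), $\hat J-J$ is uniformly within $C/N$ of such a polynomial. Markov's polynomial inequality bounds its derivatives along $\mathcal V$ by $Cm^2\sup_{\mathcal V}|q|$. A grid whose mesh is a small multiple of $m^{-2}$ therefore satisfies $\sup_{\mathcal V}|q|\le2\max_{\mathcal N}|q|$.

**Matérn case.** The spectral probability measure of each $\kappa_t$ gives mass $O(r^{-2s})$ to $\{|\xi|>r\}$. The spectral measure $\Lambda$ of $K$ is their convolution, so it has the same tail bound. Every $g\in\mathcal H_K$ can be written as $g(v)=\int e^{i\xi\cdot v}\tilde g(\xi)\,d\Lambda(\xi)$ with $\|\tilde g\|_{L^2(\Lambda)}=\|g\|$.

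Choose a smooth compactly supported $\varphi$ with integral $1$ and vanishing moments of orders $1,\dots,\lfloor s\rfloor$. Put $\varphi_m=m^d\varphi(m\,\cdot)$. We have $|1-\hat\varphi(\xi)|\le C\min(1,|\xi|^{\lfloor s\rfloor+1})$. Cauchy–Schwarz and the tail bound then give $|g-g*\varphi_m|\le Cm^{-s}\|g\|$. On $\mathcal V$, for large $m$, we also have $|g*\varphi_m|\le Cm^{d/2}\|g\|_{L^2(Q)}$. Since $m^{-s}=\Delta$, this proves $\omega(p/n)\le C\Delta$.

The tail bound also gives $\int|\xi|^{\min(s,1)}d\Lambda<\infty$, and hence $|g(v)-g(v')|\le C\|g\|\,|v-v'|^{\min(s,1)/2}$. By (7), a grid of size polynomial in $N$ suffices, and $\log N\asymp\log m$. $\square$

**Lemma 3.** *There are constants $c_1,C>0$ such that, for large $N$ and each $y\in\mathcal V$, some $g_y\in\mathcal H_{\kappa_T}$ vanishes on $\{v^{(d)}=1\}$ and satisfies*
$$g_y(y)\ge c_1,\qquad|g_y(v)|\le\frac C{m|v-y|_\infty},\qquad\|g_y\|_{L^2(Q)}^2\le Cm^{-d},\qquad\Delta\|g_y\|\le C.$$

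*Proof.* In the Matérn case the RKHS norm is equivalent to the Sobolev norm of order $s+d/2$. Take $g_y(v)=\varphi_0(m(v-y))$, with $\varphi_0$ smooth, compactly supported and equal to $1$ at the origin. Then $\|g_y\|\le Cm^s=C/\Delta$, and the other properties follow by scaling.

In the Gaussian case take an odd integer $k\sim\epsilon m/(4d)$, and put
$$b(t)=\frac{\sin(k\arcsin(t/2))}{kt/2}.$$
This is a polynomial of degree $k-1$, with $b(0)=1$ and $|b(t)|\le\min(1,2/(k|t|))$ on $[-2,2]$. With $G$ the weight in (8) for $\kappa_T$, let
$$g_y(v)=G(v)(1-v^{(d)})\prod_{j=1}^db(v^{(j)}-y^{(j)}).$$
The first three properties follow from the bounds on $b$. The polynomial factor has degree at most $k$ in each coordinate and is bounded by $2$ on the cube. Its Chebyshev expansion shows that its monomial coefficients are at most $C^k$. By (8), $\|g_y\|^2\le(Ck)^{dk}\le N^{\epsilon/2}\le\sqrt n$. Thus $\Delta^2\|g_y\|^2\le pm^d/\sqrt n\to0$. $\square$

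*Proof of Theorem 3.* **Upper bounds.** The pointwise rates follow from Theorem 2(a) and Lemma 2. The regret is at most $2\sup_{\mathcal V}|\hat J-J|$. Since $\log|\mathcal N|\le Cp$,
$$\mathbb E\max_{\mathcal N}|\hat J-J|\le|\mathcal N|^{1/(2p)}\max_{v\in\mathcal N}\|\hat J(v)-J(v)\|_{2p}\le C\Delta.$$
Lemma 2 completes the bound.

**Lower bounds.** Fix a confounder value $u_0$ and a small constant $\theta>0$. Put
$$\psi_y(v,u)=\tfrac12+\theta\Delta\,g_y(v)\,l_T(u_0,u).$$
By Lemma 3, $\|\psi_y-1/2\|_{\mathcal H_T}\le1/2$ for small $\theta$, so $\psi_y$ is admissible. Its objective is
$$J_y=\tfrac12+\theta\Delta\,g_y\chi,\qquad\chi(v)=\mathbb E^vl_T(u_0,U_T).$$
The function $\chi$ is positive and at most $1$. As in C.3, it is a bounded linear functional of a continuous feature map. It is therefore bounded below on the cube by some $\chi_0>0$. By (3) and the density hypothesis, the divergence from the model $\psi\equiv1/2$ is at most
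$$4N\theta^2\Delta^2\,\mathbb Eg_y(V)^2\le C\theta^2n\Delta^2m^{-d}=C\theta^2p.$$
For $p=1$ and $y=(x,a)$, the two-point bound gives the pointwise lower bounds.

For regret, choose $L\asymp\sqrt m$ points $y_1,\dots,y_L\in\mathcal V$ at mutual $\ell_\infty$ distance at least $m^{-1/2}$. Under $\psi_{y_j}$, the optimal value is at least $1/2+c_1\chi_0\theta\Delta$. At distance at least $m^{-1/2}/2$ from $y_j$, the value is at most $1/2+C\theta\Delta m^{-1/2}$. For large $N$, a decision whose nearest point is not $y_j$ thus has regret at least $c_1\chi_0\theta\Delta/2$.

Let $j$ be uniform. Its mutual information with the data is at most $C\theta^2p$. By Fano's inequality, the nearest point is wrong with probability at least
$$1-\frac{C\theta^2p+\log2}{\log L}.$$
Since $\log L\asymp p$, this is at least $1/2$ for small $\theta$ and large $N$. The worst-case expected regret is therefore at least a constant multiple of $\Delta$. $\square$
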